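# Response Time Bounds for Randomly Typed DAG Parallel Tasks on Heterogeneous Multi-cores

Claude

*Autonomous unpublished manuscript*

**Abstract.** A typed DAG task binds each vertex to one of $K$ types of cores. Existing bounds on its worst-case response time (WCRT) under work-conserving scheduling add up the interference over the types, which is unavoidable when the types are adversarial. We determine, up to polylogarithmic factors in $K$, how large the true WCRT can be when the graph is arbitrary and the types are random.

Consider a task with $n$ vertices of unit worst-case execution time (WCET), depth $d$, independent uniform types and $M$ cores per type, and let $U=n/(KM)$. We prove that its expected WCRT is
$$O\big(d\log K+(KdU^2\log^2K)^{1/3}+U\log^3K\big),$$
even though the scheduler and the actual execution times may depend on all the types. For all $n\ge d\ge 33K$ we construct a forest that matches this bound without the logarithms. The worst-case loss against Graham's bound for untyped tasks therefore falls from $\Theta(K)$ to $K^{1/3+o(1)}$, and it is polylogarithmic for sufficiently parallel tasks. The upper bound extends to arbitrary platforms, arbitrary independent type distributions and WCETs at most one, with an exponential tail. With unrestricted WCETs the factor $K$ returns.

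## 1 Introduction

Parallel real-time software is commonly described by a directed acyclic graph (DAG) of sequential code segments. On a heterogeneous multi-core, each segment is bound to one type of core, which gives a *typed DAG task*. The same model describes clustered and partitioned scheduling, where each cluster or each single core is a type.

For an untyped task on $m$ cores, Graham [3] showed that every work-conserving schedule ends by time $len+vol/m$. Here $len$ is the length of a longest path and $vol$ is the total workload. Jaffe [2] extended this result to typed tasks, with $\sum_s vol_s/M_s$ in place of $vol/m$. Han et al. [1] sharpened Jaffe's bound by removing workload that cannot interfere with a critical path.

All these typed bounds contain a *sum over the types*. They charge interference as if different types never worked at the same time, so with $K$ equally loaded types they can be $K$ times larger than Graham's bound.

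This loss is real if the types are chosen to fit the graph, for example in a task with $K$ successive layers of one type each. We ask how much of it is real when the types are random. This is the setting in which the bounds of [1] were evaluated. It also arises by design when vertices are mapped to cores or clusters at random.

Only the types are random in our analysis. The graph is arbitrary, and the WCRT is taken over all work-conserving schedules and all execution times *after* the types have been drawn. For $K\ge2$ types with $M$ cores each, independent uniform types and unit WCETs, we prove the following. Write $d=len$ and $U=vol/(KM)$.

- **A bound without the sum over types.** The expected WCRT of every DAG is
$$O\big(d\log K+(KdU^2\log^2K)^{1/3}+U\log^3K\big).$$
In particular, it is within $O(\log^3K)$ of the optimal makespan when $vol/len\ge K^2M$.
- **Matching lower bounds.**
  - For every $d\ge33K$ and every $vol\ge d$, some forest within these limits has expected WCRT $\Omega(d+(KdU^2)^{1/3}+U)$.
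  - The coefficient of $U$ cannot be reduced below $\Omega(\log K/\log\log K)$.
- **The exact exponent of the loss.** The largest ratio of the expected WCRT to Graham's bound lies between $\Omega(K^{1/3})$ and $O((K\log^2K)^{1/3})$.

We prove the upper bound, called **RAND-B**, for any platform, any independent type distributions and any WCETs at most one. It counts vertices, so it corresponds to $len$ and $vol$ when the WCETs are of comparable size. Section 4.3 shows that some such restriction is necessary.

The results are asymptotic in $K$, and we do not optimize constants. The guarantee is a probability statement about the typing, and it does not provide an efficient test for a given typing. A typing that satisfies it does so for all executions of the task.

## 2 Preliminary

### 2.1 Task Model

A typed DAG task is $G=(V,E,\gamma,c)$. The platform has a set $S$ of $K$ types, with $M_s\ge1$ cores of type $s$. Vertex $v$ runs only on cores of type $\gamma(v)$, and for at most its WCET $c(v)$. We choose the time unit so that $c(v)\le1$ for all $v$.

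Let $n=|V|$, and let the *depth* $d$ be the largest number of vertices on a path. As in [1], $vol(G)$ is the total WCET, $vol_s(G)$ is the total WCET of type $s$, and $len(G)$ is the largest total WCET of a path. With unit WCETs, $vol(G)=n$ and $len(G)=d$. We allow several sources and sinks.

The platform enters our bound through
$$M=\min_s M_s,\qquad \kappa=\frac1M\sum_{s}M_s,\qquad \lambda=1+\ln(2\kappa).$$
We have $\kappa\ge K$, with equality when all types have the same number of cores.

**Definition 2.1.** A task is *randomly typed* if $V$, $E$ and $c$ are fixed and the types $\gamma(v)$ are independent random variables. The *mass* of a vertex is
$$\mu(v)=\max_{s\in S}\frac{\Pr[\gamma(v)=s]}{M_s}.$$
The task is *uniformly typed* if $K\ge2$, every $M_s$ equals $M$, and every $\gamma(v)$ is uniform on $S$.

**Example 2.1.** For deterministic types and unit WCETs, the total mass is $\sum_s vol_s(G)/M_s$. For a uniformly typed task, it is $n/(KM)$.

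### 2.2 Runtime Behavior

The task starts at time $0$. A vertex is *pending* if all its predecessors have finished and it has not. A schedule is *work-conserving* if a pending vertex waits only while all cores of its type are busy. Preemption and migration within a type are allowed.

An *execution sequence* is a work-conserving schedule in which each vertex executes for at most its WCET. Its response time is its last finish time. The WCRT $R(G)$ is the supremum of the response times of all execution sequences. For a randomly typed task, $R(G)$ is a random variable determined by $\gamma$.

Following [1], we obtain a *critical path* of an execution sequence by starting at the last vertex to finish and repeatedly moving to a predecessor that finishes last. Until the task ends, some vertex of this path is always pending.

### 2.3 Existing WCRT Bounds

**Theorem 2.1** (OLD-B [2], NEW-B-1 and NEW-B-2 [1]). *For every typing, each of the following is an upper bound on $R(G)$:*
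$$\Big(1-\frac1{\max_sM_s}\Big)len(G)+\sum_s\frac{vol_s(G)}{M_s},$$
$$\max_\pi\sum_{v\in\pi}\Big(1-\frac1{M_{\gamma(v)}}\Big)c(v)+\sum_s\frac{vol_s(G)}{M_s},$$
$$\max_\pi\Big(\sum_{v\in\pi}c(v)+\sum_s\sum_{v\in\mathsf{ivs}(\pi,s)}\frac{c(v)}{M_s}\Big).$$
*Here $\pi$ ranges over the paths of $G$. The set $\mathsf{ivs}(\pi,s)$ consists of the type-$s$ vertices that are incomparable with some type-$s$ vertex of $\pi$.*

We use this theorem only for comparison.

## 3 The New WCRT Bound

Throughout this section, $G$ is randomly typed and $U$ is any number with
$$U\ge\max\Big\{\lambda,\ \sum_{v\in V}\mu(v)\Big\}.\tag{1}$$
Since $1=\sum_s\Pr[\gamma(v)=s]\le\kappa M\mu(v)$, we have
$$n\le\kappa MU.\tag{2}$$

The proof balances two facts. The vertices that finish between two instants are determined by the vertices pending at those instants, so a scheduler needs many pending vertices to concentrate work on a few types. But many vertices can stay pending for a long time only if work is concentrated, or if the task is progressing quickly.

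### 3.1 Balanced Typings

**Definition 3.1.** Let $v_1,\dots,v_n$ be a topological order of $G$. For a *position* $x\in\{0,\dots,n\}$, let $A_x$ be the set of vertices among $v_{x+1},\dots,v_n$ whose predecessors all lie among $v_1,\dots,v_x$. Let $p(x)=|A_x|$, and let $p_s(x)$ count the vertices of type $s$ in $A_x$.

Note that $p(x)\ge1$ for $x<n$, and $p(n)=0$.

**Definition 3.2.** For positions $a\le b$, the *window* $[a,b]$ contains the vertices $v_{a+1},\dots,v_b$. Let $\mu[a,b]$ be their total mass, and let $N_s[a,b]$ count those of type $s$. Type $s$ is *hot* in the window if
$$N_s[a,b]\ge7M_s\,\mu[a,b]+\lambda.$$
The *excess* $H[a,b]$ is the sum of $N_s[a,b]$ over the hot types.

A *family* is a sequence of windows $[a_i,b_i]$ with $b_i\le a_{i+1}$. Its *cost* is the sum of $p(x)$ over its distinct nonzero endpoints $x$.

**Definition 3.3.** A typing is *balanced* if, for every topological order and every family, of cost $z$ say,
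$$\sum_iH[a_i,b_i]\le\lambda z+3MU.\tag{3}$$

**Lemma 3.1.** *The typing is balanced with probability at least $1-e^{-U}$.*

*Proof.* Windows with $a=b$ have no excess and can be deleted. Filling the gaps of a family with further windows does not raise its cost. It therefore suffices to consider the consecutive windows given by positions $0=x_0<x_1<\dots<x_r=n$. Their total excess depends only on the types and on the ordered partition of $V$ that they induce.

We first count these partitions. Let $i(v)\in\{1,\dots,r\}$ be the index of the window containing $v$. Let $j(v)$ be the number of indices $i\ge1$ with $v\in A_{x_i}$. We have $v\in A_{x_i}$ exactly when $i<i(v)$ and $i\ge i(u)$ for all predecessors $u$ of $v$. Hence
$$i(v)=j(v)+\max_{(u,v)\in E}i(u),$$
where the maximum is $1$ for a source. So the partition and the vector $j\in\mathbb Z_{\ge0}^V$ determine each other, without reference to the types. The cost is $z=\sum_vj(v)$, and $r\le z+1$.

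Next fix a partition and one of its parts, with mass $\mu$, type counts $N_s$ and excess $H$. Then
$$e^H\le\sum_{B\subseteq S}\exp\Big(\sum_{s\in B}(2N_s-7M_s\mu-\lambda)\Big),$$
because the term in which $B$ is the set of hot types is at least $e^H$. By independence,
$$\mathbb E\exp\Big(2\sum_{s\in B}N_s\Big)\le\exp\Big((e^2-1)\,\mu\sum_{s\in B}M_s\Big).$$
Since $e^2-1<7$, we obtain $\mathbb E\,e^H\le(1+e^{-\lambda})^K\le e$. Different parts are independent, so the total excess $H_{\rm tot}$ of the partition satisfies $\mathbb E\,e^{H_{\rm tot}}\le e^{z+1}$.

Summing over all partitions and using $e^{1-\lambda}=1/(2\kappa)$ and (2), we get
$$\sum\mathbb E\,e^{H_{\rm tot}-\lambda z}\le e\sum_{j\in\mathbb Z_{\ge0}^V}(2\kappa)^{-\sum_vj(v)}=e\Big(1-\frac1{2\kappa}\Big)^{-n}\le e^{1+n/\kappa}\le e^{1+MU}.$$
By Markov's inequality, (3) fails for some partition with probability at most $e^{1-2MU}\le e^{-U}$. ∎

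### 3.2 Structure of an Execution Sequence

The rest of the argument is deterministic. Fix a balanced typing and an execution sequence. Order the vertices as $v_1,\dots,v_n$ by finish time, breaking ties topologically. Let $t_0=0$, and let $t_x$ be the finish time of $v_x$.

We call the time interval $[t_x,t_{x+1})$ *state* $x$. The vertices pending during it are exactly those of $A_x$. We write $p(t)$ for the number of vertices pending at time $t$.

**Definition 3.4.** Let $v=v_y$ have type $s$. Let $\alpha(v)$ be the first position $x$ with $v\in A_x$. Let $\beta(v)$ be the first position $x\ge y$ with $p_s(x)\le M_s$. The *size* of $v$ is
$$\ell(v)=2+N_s[\alpha(v),\beta(v)]/M_s.$$

**Lemma 3.2.** *Let $v$ have type $s$.*

*(a) If $\alpha(v)\le a\le b\le\beta(v)$, then $t_b-t_a\le1+(N_s[a,b]+p_s(b))/M_s$. In particular $t_{\beta(v)}-t_{\alpha(v)}\le\ell(v)$, so $v$ is pending for at most $\ell(v)$ time.*

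*(b) If $v\in A_x$, then $p_s(x)\le M_s\ell(v)$.*

*Proof.* At each time in $[t_a,t_b)$, either $v$ is pending or more than $M_s$ vertices of type $s$ are pending. So either $v$ executes or $M_s$ cores of type $s$ are busy. The first alternative lasts at most one time unit.

Every vertex that executes in $[t_a,t_b)$ lies in the window $[a,b]$ or in $A_b$. The type-$s$ work done in this period is thus at most $N_s[a,b]+p_s(b)$. This proves (a).

For (b), each vertex of $A_x$ lies in the window $[\alpha(v),\beta(v)]$ or in $A_{\beta(v)}$, and $p_s(\beta(v))\le M_s$. ∎

Sizes can range over about $\log n$ scales. We next divide the execution so that only $O(\lambda)$ scales matter in each part. This keeps factors of $\log n$ out of the final bound. For a window $Y=[a,b]$, put
$$|Y|=b-a,\qquad D(Y)=2+\max_s\frac{N_s[a,b]}{M_s}+\frac{p(b)}M.$$

**Lemma 3.3.** *There is a set of positions, called cuts and including $0$ and $n$, that divides $[0,n]$ into consecutive windows, called segments, with the following properties.*

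*(a) If $x$ is not a cut and lies in segment $Y$, then $|Y|<2\kappa\lambda\max\{p(x),M\}$.*

*(b) $\sum_YD(Y)\le28U$.*

*Proof.* Let $\Gamma=\kappa\lambda$. Put $\bar p(x)=\max\{p(x),M\}$ for $x<n$, and $\bar p(n)=0$.

Start from $a=0$. Cut at the first $b>a$ with $\Gamma\bar p(b)\le b-a$, and continue from $b$. In each resulting piece $[a,b]$,
$$x-a<\Gamma\bar p(x)\qquad\text{for all }a<x<b.$$
Now refine each piece. For every $P\in\{1,2,4,\dots\}$ with $P\le(b-a)/\Gamma$, cut also at the last position $y$ with $a<y<b$ and $\bar p(y)\le P$, if there is one.

For (a), let $x$ lie in the piece $[a,b]$, and take the power of two $P$ with $\bar p(x)\le P<2\bar p(x)$. If $P>(b-a)/\Gamma$, then $|Y|\le b-a<\Gamma P$. Otherwise the cut $y$ made for $P$ lies to the right of $x$, and $|Y|\le y-a<\Gamma P$.

For (b), the cuts in $(a,b]$ have total $\bar p$-value at most $3(b-a)/\Gamma$. By (2), all nonzero cuts together have $\bar p$-value at most $3n/\Gamma\le3MU/\lambda$. So the segments form a family of cost at most $3MU/\lambda$, and there are at most $1+3U/\lambda\le4U/\lambda$ of them. By (3), their total excess is at most $6MU$.

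By Definition 3.2, every segment $Y=[a,b]$ satisfies
$$D(Y)\le2+\lambda+7\mu[a,b]+\frac{H[a,b]+p(b)}M.$$
Summing over the segments gives at most $12U+7U+6U+3U=28U$. ∎

A time $t$ is *interior* to the segment $Y=[a,b]$ if $t_a+D(Y)<t<t_b-D(Y)$. By Lemma 3.3(b), the times in $[0,t_n)$ that are interior to no segment have total length at most $56U$.

**Lemma 3.4.** *Let $t$ be interior to $Y$ and belong to state $x$. Then $x$ is not a cut, and every vertex $v$ pending at $t$ satisfies*
$$\ell(v)\le\min\{D(Y),\ 2+|Y|/M\}.$$

*Proof.* Let $Y=[a,b]$, and let $v$ be pending at $t$, with type $s$. Put $a'=\max\{a,\alpha(v)\}$ and $b'=\min\{b,\beta(v)\}$. Then $t\in[t_{a'},t_{b'})$ and $p_s(b')\le\max\{M_s,p(b)\}$. Lemma 3.2(a) gives $t_{b'}-t_{a'}\le D(Y)$.

As $t$ is interior, this forces $a'\ne a$ and $b'\ne b$. Hence $a<\alpha(v)\le x<\beta(v)<b$, and both claims follow. ∎

Call $v$ *fast* if $\ell(v)<6\lambda$. We group the other vertices into *classes* $\ell\in\{6\lambda,12\lambda,24\lambda,\dots\}$, where class $\ell$ consists of the vertices with $\ell\le\ell(v)<2\ell$. Let $q_\ell(t)$ be the number of class-$\ell$ vertices pending at time $t$.

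**Lemma 3.5.** *Let $\theta>0$. For some of the segments $Y=[a,b]$, choose a class $\ell_Y\le D(Y)$. Let $X_Y$ be the set of times $t\in[t_a,t_b)$ with $p(t)\le\theta M\ell_Y$. Then, summing over the chosen segments,*
$$\sum_Y\big|\{t\in X_Y:q_{\ell_Y}(t)>0\}\big|=O\big((1+\theta\lambda)U\big).\tag{4}$$
*If $\theta\ge1$, then also*
$$\sum_Y\int_{X_Y}\frac{q_{\ell_Y}(t)}{\theta M\ell_Y}\,dt=O(\lambda U).\tag{5}$$

*Proof.* In a chosen segment $Y=[a,b]$, consider the states $x\in\{a,\dots,b-1\}$ with $p(x)\le\theta M\ell_Y$. Group them by the value of $\lfloor14\mu[a,x]/\ell_Y\rfloor$. For each nonempty group, form the window from its first state to its last state, and give this window the label $\ell_Y$.

Each such window has mass at most $\ell_Y/14$, and $Y$ yields at most $14\mu[a,b]/\ell_Y+1$ of them. The labels of all windows therefore sum to at most $14U+\sum_YD(Y)\le42U$. The windows form a family of cost at most $2\theta M\cdot42U$, so by (3),
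$$\sum H\le(84\theta\lambda+3)MU.\tag{6}$$

Fix one window $[a',b']$, with label $\ell$ and excess $H$. The states of its group lie in $[t_{a'},t_{b'+1})$. Call a time $t$ in this interval a *rim time* if some class-$\ell$ vertex $v$ with $\alpha(v)<a'$ or $\beta(v)>b'$ is pending at $t$. We know that $t_{\beta(v)}-t_{\alpha(v)}<2\ell$. In the first case this gives $t<t_{a'}+2\ell$, and in the second it gives $|t-t_{b'}|<2\ell$. So the rim times have total length at most $6\ell$.

Let $v$ be a class-$\ell$ vertex of type $s$ that is pending at a non-rim time of the interval. Then $a'\le\alpha(v)<\beta(v)\le b'$. Since $\ell\ge6\lambda$,
$$N_s[a',b']\ge(\ell-2)M_s\ge\tfrac12\ell M_s+\lambda\ge7M_s\,\mu[a',b']+\lambda.$$
Thus $s$ is hot in the window, and $v$ is counted in $H$. This has two consequences.

- There are at most $H$ such vertices, each pending for less than $2\ell$ time. So the integral of $q_\ell$ over the non-rim times is at most $2\ell H$.
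- Choose a minimal subfamily of their intervals $[\alpha(v),\beta(v))$ with the same union. It covers no position more than twice. Each of these intervals lasts at most $\ell(v)\le\frac32N_{\gamma(v)}[\alpha(v),\beta(v)]/M$, because $\ell(v)\ge6$. So the non-rim times with $q_\ell>0$ have total length at most $3H/M$.

The window therefore contributes at most $6\ell+3H/M$ to (4). The integrand of (5) is at most $1$ on $X_Y$, so the window contributes at most $6\ell+2H/(\theta M)$ to (5). Summing over the windows and applying (6) proves both estimates. ∎

### 3.3 WCRT Bound

**Theorem 3.1 (RAND-B).** *There is an absolute constant $C$ with the following property. Let $G$ be a randomly typed task of depth $d$ whose WCETs are at most $1$, and let $U$ satisfy (1). Then, with probability at least $1-e^{-U}$,*
$$R(G)\le C\,\Phi,\qquad\text{where}\quad\Phi=\lambda d+(\lambda^2\kappa dU^2)^{1/3}+\lambda^3U.$$
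*Moreover, $\mathbb E\,R(G)=O(\Phi)$.*

*Proof.* By Lemma 3.1, it suffices for the first claim to bound $t_n$ for a balanced typing and an arbitrary execution sequence. Put
$$L=6\Phi/d,\qquad Q=\max\{1,\ \lambda\kappa U/\Phi\}.$$
Then $L\ge6\lambda$ and $1\le Q\le\kappa$. The non-interior times contribute at most $56U$. We divide the interior times into three cases. In each case, $Y$ is the segment to which $t$ is interior.

**Case 1: $p(t)\le QM$.** Let $v$ be the vertex of a fixed critical path that is pending at $t$. By Lemma 3.2(a), the critical vertices of size less than $L$ account for at most $dL$ time.

Otherwise $v$ belongs to a class $\ell>L/2$. By Lemmas 3.3(a) and 3.4, we have $\ell\le D(Y)$ and $\ell\le2+2\kappa^2\lambda$. So only $O(\lambda)$ classes occur. For each of them, apply (4) with $\theta=Q/\ell$, choosing $\ell_Y=\ell$ in all segments with $D(Y)\ge\ell$. The total length of Case 1 is at most
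$$dL+\sum_{\ell}O\big((1+\lambda Q/\ell)U\big)=dL+O(\lambda U+\lambda QU/L).$$

**Case 2: $p(t)>QM$, and at least a quarter of the pending vertices are fast.** The pending times of all fast vertices sum to at most $6\lambda n$. By (2), the total length of this case is at most
$$\frac{24\lambda n}{QM}\le\frac{24\lambda\kappa U}Q.$$

**Case 3: $p(t)>QM$, and fewer than a quarter of the pending vertices are fast.** By Lemma 3.2(b), the number of pending vertices of size at most $p(t)/(4\kappa M)$ is at most
$$\sum_sM_s\cdot\frac{p(t)}{4\kappa M}=\frac{p(t)}4.$$
So at least half of the pending vertices lie in classes $\ell>p(t)/(8\kappa M)$. Lemma 3.3(a) gives $p(t)>|Y|/(2\kappa\lambda)$. By Lemma 3.4 and $\ell\ge6$, these classes therefore belong to
$$\mathcal C(Y)=\Big\{\ell:\ \frac{|Y|}{16\kappa^2\lambda M}<\ell\le\frac{2|Y|}M,\ \ \ell\le D(Y)\Big\}.$$
This set has $O(\lambda)$ elements. At every time of Case 3,
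$$1\le2\sum_{\substack{\ell\in\mathcal C(Y)\\ p(t)<8\kappa M\ell}}\frac{q_\ell(t)}{p(t)}.\tag{7}$$

For a term of (7), let $\theta$ be the least element of $\{1,2,4,\dots\}$ with $p(t)\le\theta M\ell$. Then $\theta<16\kappa$. If $\theta=1$, the term is at most the indicator of $q_\ell(t)>0$. If $\theta\ge2$, it is at most $2q_\ell(t)/(\theta M\ell)$.

Now integrate (7) over the times of Case 3. Collect the terms by pairs $(i,\theta)$, where $\ell$ is the $i$-th smallest element of $\mathcal C(Y)$. Each pair selects at most one class per segment, so by (4) or (5) it contributes $O(\lambda U)$. There are $O(\lambda^2)$ pairs. The total length of Case 3 is thus $O(\lambda^3U)$.

Adding the cases, we obtain
$$t_n=O\big(dL+\lambda QU/L+\lambda\kappa U/Q+\lambda^3U\big).$$
Here $dL=6\Phi$ and $\lambda\kappa U/Q\le\Phi$. Also
$$\lambda QU/L\le\max\{U,\ \lambda^2\kappa dU^2/\Phi^2\}\le\Phi.$$
Hence $t_n=O(\Phi)$, which proves the first claim.

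Applying the first claim with $jU$ in place of $U$ gives $\Pr[R(G)>jC\Phi]\le e^{-j}$ for all $j\ge1$. This bounds the expectation. ∎

For uniform types we can drop the condition $U\ge\lambda$. We need one standard estimate. If $k$ vertices receive independent uniform types and $k_s$ of them receive type $s$, then by Jensen's inequality
$$\mathbb E\max_sk_s\le\ln\sum_s\mathbb E\,e^{k_s}\le(e-1)k/K+\ln K.\tag{8}$$

**Corollary 3.1.** *Let $G$ be uniformly typed with WCETs at most $1$, and let $U=n/(KM)$. Then*
$$\mathbb E\,R(G)=O\big(d\log K+(KdU^2\log^2K)^{1/3}+U\log^3K\big).$$
*This is $O(d\log K)$ if $n/d\le M\sqrt K$, and $O(U\log^3K)$ if $n/d\ge MK^2$.*

*Proof.* Here $\kappa=K$ and $\lambda=\Theta(\log K)$. If $U\ge\lambda$, apply Theorem 3.1.

If $U<\lambda$, let $n_s$ be the number of vertices of type $s$. Each vertex of a critical path is pending for at most $1+\max_sn_s/M$ time, so (8) gives $\mathbb E\,R(G)=O(\lambda d)$.

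The two special cases follow by substituting $U\le d/\sqrt K$ and $d\le U/K$. ∎

## 4 Tightness of the Bound

All tasks in this section are uniformly typed. We describe long execution sequences by listing the situations in which they spend their time.

**Definition 4.1.** A *stage* is a pair $(F,Z)$. The set $F\subsetneq V$ is closed under taking predecessors. A vertex outside $F$ is *pending* in the stage if all its predecessors lie in $F$. For each type, $Z$ contains $M$ pending vertices of that type, or all of them if there are fewer than $M$.

**Lemma 4.1.** *Suppose all WCETs are positive. Let $(F_1,Z_1),\dots,(F_N,Z_N)$ be stages with $F_1\subseteq\dots\subseteq F_N$. If the sets $Z_i$ are pairwise disjoint and consist of vertices of WCET $1$, then $R(G)\ge N$.*

*Proof.* Take $\varepsilon>0$ such that $n\varepsilon$ is smaller than every WCET. Before stage $i$, finish the remaining vertices of $F_i$ one at a time in topological order, running each for $\varepsilon$ time. Meanwhile, fill the other cores in any work-conserving way, and let no other vertex finish. Then run $Z_i$ for $1-n\varepsilon$ time. After the last stage, finish the remaining vertices in the same way.

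Declare the execution time of each vertex to be the total time it has received. This is at most $1$ for a vertex in some $Z_i$, and at most $n\varepsilon$ for any other vertex. We obtain an execution sequence of length at least $N(1-n\varepsilon)$. Let $\varepsilon$ tend to $0$. ∎

### 4.1 The Cube-Root Term

The construction uses side chains whose progress is controlled through early completion. Each chain is timed so that one of its vertices becomes pending exactly when the critical path needs a core of the same type.

**Theorem 4.1.** *Let $n\ge d\ge33K$ and $U=n/(KM)$. There is a forest $G$ with unit WCETs, at most $n$ vertices and depth at most $d$ such that*
$$\mathbb E\,R(G)=\Omega\big(d+(KdU^2)^{1/3}+U\big).$$

*Proof.* Let $\rho=U/d$. If $\rho<K^{-1/2}$, the first term is the largest, and a path of $d$ vertices suffices. If $\rho>K$, the last term is the largest, and $n$ isolated vertices suffice. So assume $K^{-1/2}\le\rho\le K$, where the middle term is the largest. Put
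$$r_*=(K/\rho)^{1/3},\qquad w_*=(K\rho^2)^{1/3}.$$
Both numbers are at least $1$, and
$$r_*^2w_*=K,\qquad w_*/r_*=\rho,\qquad dw_*=(KdU^2)^{1/3}.$$
Let $r=\lfloor r_*\rfloor$, $w=\lfloor w_*\rfloor$, $g=rw$ and $h=\lfloor d/(33r_*)\rfloor\ge1$. Then $K/8\le rg\le K$.

*The graph.* There are $h$ gadgets. Each consists of a *spine*, which is a path of $r$ vertices, and $16Mg$ *side chains*, which are paths of $2g$ vertices. The first vertices of all these paths are successors of the last spine vertex of the previous gadget, if there is one.

The depth is at most $hr+2g\le d$. The number of vertices is at most
$$33hMg^2\le33hMKw\le MKd\rho=n.$$

*The types.* Consider one gadget and condition on its spine, which contains $r'\le r$ distinct types. The *target* of a side chain is the first of its last $g$ vertices whose type occurs on the spine.

A target exists with probability $1-(1-r'/K)^g\ge r'g/(2K)$, and its type is uniform among the $r'$ spine types. So a chain has a target of a given spine type with probability at least $g/(2K)\ge1/(16r)$. The number of such chains is binomial with mean at least the integer $Mw$. It is therefore at least $Mw$ with probability at least $1/2$.

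Call a spine vertex *blocked* if it is the first of its type on the spine and at least $Mw$ targets have this type. Since $\mathbb E\,r'\ge r/2$, the expected number of blocked vertices in the gadget is at least $r/4$.

*The stages.* Go through the gadgets and their blocked vertices in order. Create $w$ stages for each blocked vertex $u$. Assign to each of these stages $M$ side chains whose targets have the type of $u$, using no chain twice.

A gadget has at most $rw=g$ stages. In its $i$-th stage, which belongs to the blocked vertex $u$, the pending vertices are:

- the vertex $u$;
- the targets of the $M$ chains assigned to this stage;
- the $i$-th vertex of each chain assigned to a later stage of the gadget.

The set $F$ consists of all vertices other than these and their descendants. These sets increase from stage to stage.

For the type of $u$, put the $M$ targets into $Z$. For the other types, make any admissible choice. No spine vertex is ever chosen, and each side-chain vertex is pending in at most one stage. So the sets $Z$ are disjoint, and Lemma 4.1 gives
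$$\mathbb E\,R(G)\ge\frac{hrw}4\ge\frac14\cdot\frac d{66r_*}\cdot\frac{r_*w_*}4=\frac{(KdU^2)^{1/3}}{1056}.\qquad∎$$

**Corollary 4.1.** *Over all uniformly typed tasks with unit WCETs, the supremum of*
$$\frac{\mathbb E\,R(G)}{len(G)+vol(G)/(KM)}$$
*lies between $\Omega(K^{1/3})$ and $O((K\log^2K)^{1/3})$, uniformly in $M$.*

*Proof.* Apply Theorem 4.1 with $U=d$ for the lower bound, and Corollary 3.1 for the upper bound. ∎

### 4.2 The Logarithmic Factor

One might expect every work-conserving schedule of a very parallel task to be within a constant factor of $U$. This is false.

**Theorem 4.2.** *For every sufficiently large $K$ and every $M$, there are forests with unit WCETs, depth at most $K$ and $n\to\infty$ vertices such that, with probability tending to $1$,*
$$R(G)=\Omega\Big(\frac{\log K}{\log\log K}\cdot\frac n{KM}\Big).$$

*Proof.* Let $k\ge2$ be the largest integer with $(8k^2)^k\le K$, and let $B=8k^2$. Then $k=\Theta(\log K/\log\log K)$. Choose disjoint sets of types $S_1,\dots,S_k$ with $|S_i|=\lfloor K/B^i\rfloor$.

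*The graph.* A block of level $0$ consists of $k$ incomparable vertices, called leaves. For $1\le i<k$, a block of level $i$ consists of a path of $8B^i$ vertices, called its *stem*, followed by $B$ parallel blocks of level $i-1$. It has $kB^i$ leaves.

The graph is a disjoint union of blocks of level $k-1$. Its depth is at most $16B^{k-1}+1\le K$, and at least $n/9$ of its vertices are leaves.

*The types.* A block of level $i$ is *usable* if its stem contains vertices with types in $S_1,\dots,S_i$, in this order. Fix such vertices in each usable block. Blocks of level $0$ are always usable. The expected number of random vertices needed to see this pattern is at most $\sum_{j\le i}2B^j\le4B^i$. So a block is usable with probability at least $1/2$.

A block of level $i$ is *marked* if one of its leaves has a type in $S_{i+1}$. This has probability at most $k/B=1/(8k)$. A block is *held* if it is usable and marked, and no larger block containing it is marked. Held blocks are pairwise disjoint.

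Fix $s\in S_j$ and a leaf, and condition on this leaf having type $s$. Its block of level $j-1$ is then marked, and it is held with probability at least $1/2-k/(8k)=3/8$. So the expected number of type-$s$ leaves in held blocks of level $j-1$ is at least $n/(24K)$.

The top-level blocks are independent and identically distributed. By the law of large numbers, with probability tending to $1$ this number is at least $n/(27K)$ for every $j$ and every $s\in S_j$.

*The stages.* For $j=1,\dots,k$, let $F_j$ consist of all vertices except the following ones and their descendants:

- the chosen $S_j$-vertex on the stem of each held block of level at least $j$;
- the leaves with types in $S_j$ in held blocks of level $j-1$.

The listed vertices are exactly the pending ones, all their types lie in $S_j$, and $F_1\subseteq\dots\subseteq F_k$. With each $F_j$ we can form $\lfloor n/(27KM)\rfloor$ stages, each using $M$ new leaves of every type in $S_j$. Lemma 4.1 gives $R(G)\ge k\lfloor n/(27KM)\rfloor$. ∎

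### 4.3 Unrestricted WCETs

If all WCETs lie within a constant factor of each other, then $d$ and $n$ in our upper bounds can be replaced by $len(G)$ and $vol(G)$. In general they cannot.

**Theorem 4.3.** *For $M=1$ and every $K\ge2$, there is a uniformly typed forest with $len(G)+vol(G)/K\le4$ and $\mathbb E\,R(G)\ge K/2$.*

*Proof.* Take a path of $K^2$ vertices of WCET $1/K^2$, and divide it into $K$ groups of $K$ consecutive vertices. For each group, add a side vertex of WCET $1$ with the same predecessor, if any, as the first vertex of the group. Then $len(G)\le2$ and $vol(G)=K+1$.

With probability at least $1-1/e$, some vertex of a group has the type of its side vertex. The group then yields a stage in which just these two vertices are pending and the side vertex runs. Apply Lemma 4.1. ∎

## 5 Comparison and Consequences

**Pessimism of the existing bounds.** For a uniformly typed task with unit WCETs, OLD-B and NEW-B-1 are always at least $n/M=KU$. By Corollary 3.1, they exceed the expected WCRT by a factor $\Omega(K/\log^3K)$ on *every* graph with $n/d\ge MK^2$.

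NEW-B-2 can be just as far off. Take $MK^2$ disjoint paths of $K$ vertices each, so that $d=K$ and $U=K^2$. Fix one path $\pi$. Every vertex outside $\pi$ shares its type with a vertex of $\pi$ with probability at least $1/2$. So NEW-B-2 has expectation at least $(n-K)/(2M)=\Omega(KU)$, while the expected WCRT is $O(U\log^3K)$.

**Partitioned execution of arbitrary typed tasks.** RAND-B also applies when the hardware types are fixed and only the choice of a core is random.

**Corollary 5.1.** *Let $G$ have any fixed typing, with $n_s$ vertices of type $s$ and WCETs at most $1$. Let $m=\sum_sM_s\ge2$ and*
$$U=\max\Big\{1+\ln(2m),\ \sum_sn_s/M_s\Big\}.$$
*Pin each vertex independently to a uniformly random core of its type. With probability at least $1-e^{-U}$, every execution in which no core idles while one of its own vertices is pending has response time*
$$O\big(d\log m+(mdU^2\log^2m)^{1/3}+U\log^3m\big).$$

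*Proof.* Regard each core as a separate type. Then $\kappa=m$, and a vertex of original type $s$ has mass $1/M_s$. Apply Theorem 3.1. ∎

For unit WCETs and $U\ge md$, this is within $O(\log^3m)$ of NEW-B-1 for the original task. It requires no migration and no shared ready queue.

**The role of the scheduler.** The cube-root term comes from allowing every work-conserving scheduler. Let the level of a vertex be the largest number of vertices on a path ending in it, and suppose that lower levels have preemptive priority. Once all earlier levels have finished, a level with $k_s$ vertices of type $s$ finishes within $1+\max_sk_s/M$ time.

By (8), the expected WCRT of a uniformly typed task under this scheduler is $O(U+d\log K)$. On the forests of Theorem 4.1 with $U=d$, it is smaller than $\mathbb E\,R(G)$ by a factor $\Omega(K^{1/3}/\log K)$.

## 6 Related Work

The closest work is that of Jaffe [2] and Han et al. [1], which builds on Graham's analysis [3]. We use their model and their critical-path argument. He et al. [4] gave a linear-time bound whose precision in experiments is close to that of the more expensive earlier analysis. Yang, Yang and Anderson [5] bounded the response times of recurring typed DAG tasks by treating their vertices as separate tasks with deadlines. These analyses hold for every typing and do not exploit randomness in the types.

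For adversarial types, He, Sun and Hsu [6] showed that the competitive ratio $K+1-1/\max_sM_s$ is optimal for deterministic non-clairvoyant schedulers. He, Liu and Sun [7] obtained a lower bound of about $K+1$ for online scheduling. Finding the *best* schedule when each vertex has a single eligible core is the unique-machine precedence scheduling problem of Davies et al. [8]. Guruswami, Ren and Tang [9] proved that it is NP-hard to approximate within any constant, even for unit jobs. Our results concern the *worst* work-conserving schedule.

Random allocation has a long history in parallel computing. Karp and Zhang [10], and Ranade [11] with a simpler proof, analyzed the random allocation of the nodes of a search tree under a specific local rule. Work stealing [12] attains Graham's bound up to constants in expectation by moving work at runtime. Lemma 3.1 shares with the delay-sequence proofs of this literature the idea of a union bound over short descriptions of an execution. Our descriptions are the sets of pending vertices, and they cover schedulers that know all future types.

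That work-conserving policies can starve servers and build large queues is also well known from adversarial queueing theory [13]. There, the adversary chooses the routes.

## 7 Conclusion

We have bounded the WCRT of arbitrary DAG tasks with independent random types and WCETs at most one, over all work-conserving schedulers and all execution times. For uniform types, unit WCETs and $n\ge d\ge33K$, the largest expected WCRT is $d+(KdU^2)^{1/3}+U$ up to polylogarithmic factors in $K$. In this setting the sum over types overstates the worst-case loss, which is $K^{1/3+o(1)}$ rather than $K$.

Three questions remain open. The best coefficient of $U$ lies between $\log K/\log\log K$ and $\log^3K$. Our lower bounds use early completion, and the exponent may be smaller when every vertex runs for exactly its WCET. Finally, we do not know whether a bound of the strength of RAND-B can be certified in polynomial time for most typings.
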